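\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Te}{T_{\mathrm{eff}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[The effective sample size for estimating risk]{Compound Wishart Matrices and Dependent Returns: The Effective Sample Size for Estimating Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

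\begin{abstract}
We estimate the risk of the optimal portfolio of $n$ assets from $T$ Gaussian observations, with $n$ of the order of $T$. The covariance matrix may change at every date, and the returns may be correlated across dates in an unknown way, subject only to short memory. We attach to each such model an effective sample size $\Te\le T$ and prove that it is a sharp threshold. When $n/\Te$ stays below one, a compound Wishart estimator with a weighting matrix computed from the data is $\sqrt T$-consistent and asymptotically normal. When $n/\Te$ stays above one, every estimator loses a power of $T$ on every fixed neighbourhood of the model. At separable models the relative asymptotic variance of our estimator is $2/(\Te-n)$, and this is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A portfolio that is optimized on an estimated covariance matrix looks safer than it is. For $n$ assets and $T$ independent, identically distributed normal returns, the predicted risk is too small by the factor $\sqrt{1-n/T}$ (see \cite{PK}, \cite{EK}). Dividing by this factor leaves an error of order $T^{-1/2}$, as long as $n/T$ stays below one.

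Actual returns are neither independent nor identically distributed. In \cite{CMS}, Collins, McDonald and Saad study the general estimator $Y^\top BY/\Tr(B)$, where $Y$ is the matrix of returns and $B$ is a known weighting matrix. Their aim is to remove the bias for correlated and for exponentially weighted observations, and they end by asking for a better estimator of the inverse covariance matrix.

The model of \cite{CMS} is \emph{separable}: the covariance of the data is the Kronecker product of a matrix for the dates and a matrix for the assets. The same structure underlies \cite{EK}, \cite{Burda}, \cite{RMP} and \cite{ZL}. It forces all portfolios to have the same autocorrelations, and all correlations between assets to be constant in time. Other work on large covariance matrices of time series assumes commuting coefficient matrices \cite{LAP}, parametric dynamics \cite{DZ} or sparsity \cite{CXW}. For identically distributed independent data, related functionals of an unstructured covariance matrix are studied in \cite{VG}, \cite{KV} and \cite{CLM}.

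In this paper, the dependence is unknown and has none of these structures. We define an effective sample size $\Te$ and prove the following.
\begin{itemize}
\item If $n\le(1-\delta)\Te$, a weighting matrix $\widehat B$ can be computed from the data so that $(Y^\top\widehat BY/T)^{-1}$ estimates any given quadratic form of the inverse covariance matrix at the rate $T^{-1/2}$, with a normal limit (Theorem \ref{thm:upper}).
\item If $n\ge(1+\delta)\Te$, no estimator attains this rate, even if the model is known up to a small fixed error (Theorem \ref{thm:lower}). This can happen with $n$ well below $T$.
\item At separable models, the variance of our estimator is the smallest possible (Theorem \ref{thm:eff}).
\end{itemize}
To our knowledge, neither the estimator nor the threshold has appeared before.

Several ingredients come from elsewhere. For separable models, $\Te$ is the quantity of Satterthwaite \cite{Sat} and of Bayley and Hammersley \cite{BH}. Niu et al.\ \cite{Niu} reweight rows by their leverage to remove the bias of an inverse in random sampling; our ideal weighting matrix is an analogue of theirs. We rely on the comparison of Gaussian and free matrices in \cite{BBvH}, and the factorization \eqref{factor} is of the kind used by Lehner \cite{Leh}. Lower bounds by matching spectral moments appear in \cite{VG} and \cite{KV}. The new point in our lower bound is a prior whose posterior is exactly Gaussian, with a covariance given by the same inverse that defines our estimator.

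Section \ref{sec:pre} defines the problem and the estimator and recalls the tools. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:app} applies them to autocorrelated returns, to changing covariances and to exponential weights.

\section{Preliminary}\label{sec:pre}

\subsection{Modern Portfolio Theory}
Let $\Sigma$ be the covariance matrix of the returns. Among the portfolios whose weights sum to one, the smallest standard deviation is $(n\theta)^{-1/2}$, where
\[
\theta=u^\top\Sigma^{-1}u,\qquad u=n^{-1/2}(1,\dots,1)^\top .
\]
An estimator $\hat\theta$ gives the predicted risk $(n\hat\theta)^{-1/2}$. As in \cite{CMS}, we judge it by
\[
Q=\frac{(\text{True risk})^2}{(\text{Predicted risk})^2}=\frac{\hat\theta}{\theta}.
\]
All our results hold for any deterministic unit vector $u$.

\subsection{Definition of the Problem}
The rows of the $T\times n$ matrix $Y$ are centered, jointly Gaussian vectors $y_1,\dots,y_T$. The \emph{model} is the block matrix $\Gamma=(\Gamma_{st})$, where $\Gamma_{st}=E(y_sy_t^\top)$. The covariance matrix over the period is
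\[
\Sigma=\frac1T\sum_{t=1}^T\Gamma_{tt}.
\]
Fix $\alpha>0$ and $K\ge2$. For a matrix or block matrix indexed by dates, put
\[
\|A\|_\alpha=\sum_{|h|<T}e^{\alpha|h|}\max_{s-t=h}\|A_{st}\|.
\]
This norm is submultiplicative and dominates the operator norm $\|\cdot\|$. Throughout, $T\to\infty$, the number $n$ and the model depend on $T$, and
\begin{equation}\label{class}
n\le KT,\qquad \|\Gamma\|_\alpha\le K,\qquad \Sigma\ge K^{-1}I .
\end{equation}

\begin{defn}
The effective sample size is $\Te=n/\rho$, where
\[
\rho=\max_{\Tr(X^\top X)=1}\ \frac1{T^2}\sum_{s,t}\Big(\Tr\big(X^\top\Sigma^{-1/2}\Gamma_{st}\Sigma^{-1/2}\big)\Big)^2
\]
and $X$ runs over real $n\times n$ matrices.
\end{defn}

The choice $X=I/\sqrt n$ shows that $\Te\le T$. For a separable model $\Gamma=\Xi\otimes\Sigma$, we have $\Te=(\Tr\Xi)^2/\Tr(\Xi^2)$.

\begin{remark}
A condition on the memory is necessary. Let $n/T\to r\in(0,1]$ and $Y=G_1G_2/\sqrt{2T}$, where $G_1,G_2$ are independent standard Gaussian matrices of sizes $T\times2T$ and $2T\times n$. Given $G_2$, the matrix $Y$ is Gaussian and $\theta\to2/(2-r)$. Given $G_1$, it is Gaussian and $\theta\to1$. In both cases $\Gamma$ and $\Gamma^{-1}$ are bounded with probability tending to one. So bounds on the operator norm alone do not allow consistent estimation.
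\end{remark}

\subsection{Notation}
We write $\tr$ for the normalized trace and $\ip AB=\Tr(A^\top B)$. The Frobenius norm is $\|\cdot\|_F$, the trace norm is $\|\cdot\|_1$, and $|\cdot|_\infty$ is the largest absolute value of an entry. Constants $c,C>0$ depend only on fixed parameters, such as $\alpha$, $K$ and $\delta\in(0,1/2]$.

An event is \emph{overwhelming} if its complement has probability at most $e^{-c\log^3T}$ for large $T$. We write $a\prec b$, or $a=O_\prec(b)$, if the event $|a|\le(\log T)^Cb$ is overwhelming. Polynomially many such bounds with the same constants hold simultaneously.

Put $Z=Y/\sqrt T$. For $X$ of size $n\times n$ and $N$ of size $T\times T$, define
\[
\cE(X)=E(ZXZ^\top)=\tfrac1T\big(\ip{\Gamma_{st}}X\big)_{s,t},\qquad
\cE^*(N)=E(Z^\top NZ)=\tfrac1T\sum_{s,t}N_{st}\Gamma_{st}.
\]
These maps are adjoint and completely positive, and $\cE^*(I)=\Sigma$. Applying $\|\Gamma\|\le K$ to matrices of rank one gives
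\begin{equation}\label{flat}
\|\cE(X)\|\le K\|X\|_1/T,\qquad\|\cE^*(N)\|\le K\|N\|_1/T .
\end{equation}
In particular $\|\cE(X)\|_F\le K\sqrt{n/T}\,\|X\|_F$, so $\rho\le Cn/T$. For complex $w$, let
\[
R_w=(w+\Sigma)^{-1},\qquad \cK_w(N)=\cE\big(R_w^*\,\cE^*(N)R_w\big),\qquad\cK=\cK_0 .
\]
By definition, $\sqrt\rho$ is the norm of $X\mapsto\cE(\Sigma^{-1/2}X\Sigma^{-1/2})$ between Frobenius norms. Therefore
\begin{equation}\label{Knorm}
\|\cK_w(N)\|_F\le\rho\,\|\Sigma R_w\|^2\,\|N\|_F .
\end{equation}
For $w\ge0$ the operator $\cK_w$ is positive semidefinite for $\ip\cdot\cdot$, and the largest eigenvalue of $\cK$ is $\rho$.

\subsection{Gaussian matrices and their free models}
Let $X=A_0+\sum_ag_aA_a$, where the $A_a$ are self-adjoint $d\times d$ matrices and $g$ is a standard Gaussian vector. Let $\ell_a$ be the creation operators on the full Fock space, so that $\ell_a^*\ell_b=\delta_{ab}$ and each $\ell_a^*$ kills the vacuum. The free model of $X$ is
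\[
X_\fr=A_0\otimes1+\sum_aA_a\otimes(\ell_a+\ell_a^*).
\]
Let $E_0$ be the matrix-valued vacuum expectation. Put $\sigma^2=\|\sum_aA_a^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$.

\begin{theo}[{\cite[Theorems 2.8 and 2.10]{BBvH}}]\label{thm:free}
There is a universal constant $C$ such that, for $\operatorname{Im}z>0$,
\[
\|E(z-X)^{-1}-E_0(z-X_\fr)^{-1}\|\le Cv^2\sigma^2(\operatorname{Im}z)^{-5}.
\]
For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\,(\log d)^{3/4}+vt)$ of the spectrum of $X_\fr$.
\end{theo}

We also use Gaussian concentration and the following facts from \cite{Cha}. Let $g^q=qg+\sqrt{1-q^2}\,g'$, where $g'$ is an independent copy of $g$. Suppose that $|\nabla\varphi|\le a$ and $\|\nabla^2\varphi\|\le b$, and put
\[
\tau=\int_0^1E\big(\nabla\varphi(g)\cdot\nabla\varphi(g^q)\mid g\big)\,dq .
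\]
Then $\operatorname{Cov}(\varphi,\psi(\varphi))=E(\tau\psi'(\varphi))$ for smooth $\psi$, so $\Var\varphi=E\tau$. The Poincar\'e inequality gives $\Var\tau\le4a^2b^2$. The choice $\psi(x)=(x-E\varphi)^2$ and Stein's lemma then give
\begin{equation}\label{stein}
|E(\varphi-E\varphi)^3|\le4a^2b,\qquad d_{TV}\big(\varphi,N(E\varphi,\Var\varphi)\big)\le\frac{4ab}{\Var\varphi}.
\end{equation}

\subsection{Compound Wishart matrices and their inverses}
For a symmetric $T\times T$ matrix $D$, let
\[
H(w,D)=\begin{pmatrix}wI_n&Z^\top\\ Z&-D\end{pmatrix}.
\]
If $B=D^{-1}$ exists, the diagonal blocks of $H(0,D)^{-1}$ are
\[
(Y^\top BY/T)^{-1}\qquad\text{and}\qquad-\big(B-BY(Y^\top BY)^{-1}Y^\top B\big).
\]
We choose $D$ so that the second block is nearly $-I$ close to the diagonal, and we use the first block to estimate $\Sigma^{-1}$. The right solution is found by continuation from large $w$.

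Let $m=\lceil\log^2T\rceil$, and let $\Pi$ set to zero the entries with $|s-t|>m$. Let $\cB$ be the space of real symmetric matrices fixed by $\Pi$. For $D\in\cB$, put
\[
\Psi_w(D)=I+\Pi\big([H(w,D)^{-1}]_{22}\big)\in\cB .
\]

\begin{defn}\label{def:est}
Start from $D=I$. For $j=T,T-1,\dots,0$, put $w=j/\sqrt T$, make one Newton step $D\leftarrow D-\Psi_w'(D)^{-1}\Psi_w(D)$, and call the result $\widehat D_w$. Define
\[
\hat\theta(w)=u^\top[H(w,\widehat D_w)^{-1}]_{11}u,\qquad\hat\theta=\hat\theta(0).
\]
If an inverse fails to exist, the remaining estimates are set equal to $1$.
\end{defn}

This takes polynomial time and requires no knowledge of $\Gamma$, $\alpha$ or $K$. The weighting matrix is $\widehat B=\widehat D_0^{-1}$, when this inverse exists. It need not be positive definite.

\section{Main Results}\label{sec:main}

We first identify the weights that one would use if $\Gamma$ were known. Put
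\[
D_w=I-\cE(R_w),\qquad H_w=H(w,D_w),\qquad M_w=\diag(R_w,-I).
\]
Let $W=H(0,0)$ and $\eta(A)=E(WAW)$, so that $\eta(\diag(X,N))=\diag(\cE^*(N),\cE(X))$. We realize $Y$ as $\Gamma^{1/2}g$. Call $w\in\mathbb C$ \emph{admissible} if $\|R_w\|\le K$ and $\rho\|\Sigma R_w\|^2\le1-\delta$.

\begin{prop}\label{prop:inv}
If $w$ is admissible, the event $\|H_w^{-1}\|\le C$ is overwhelming. If $w$ is also real, there is a bounded symmetric matrix $G=G(g)$, equal to $H_w^{-1}$ on an open overwhelming event, with the following properties.

(i) The map $g\mapsto G$ is $CT^{-1/2}$-Lipschitz in Frobenius norm, and its second derivative is bounded by $C/T$ in operator norm.

(ii) We have $\|EG-M_w\|\le CT^{-3/4}$, and for deterministic $A$,
\begin{equation}\label{one}
\ip A{G-M_w}\prec T^{-3/4}\|A\|_1+T^{-1/2}\|A\|_F .
\end{equation}

(iii) Let $G'$ be built from $g^q$ and a real admissible $w'$, and put $\mathcal S(A)=\eta(M_wAM_{w'})$. For deterministic $A$, uniformly in $q\in[0,1]$,
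\begin{equation}\label{two}
\Big\|E(GAG')-\sum_{k\ge0}q^kM_w\mathcal S^k(A)M_{w'}\Big\|\le CT^{-3/8}\|A\| .
\end{equation}
\end{prop}

The proof uses the following consequence of Theorem \ref{thm:free}.

\begin{lem}\label{lem:gap}
Suppose that $d\le CT$, $\sigma\le C$, $v^2\le C/T$ and $\|X_\fr^{-1}\|\le C_0$. Let $f$ be a smooth real function with $f(x)=1/x$ for $|x|\ge1/(2C_0)$. Then the event $\|X^{-1}\|<2C_0$ is overwhelming, and
\begin{align*}
\|Ef(X)-E_0X_\fr^{-1}\|&\le CT^{-3/4},\\
\|E(f(X)Af(X))-E_0(X_\fr^{-1}AX_\fr^{-1})\|&\le CT^{-3/8}\|A\| .
\end{align*}
\end{lem}

\begin{proof}
The first assertion is Theorem \ref{thm:free} with $t=c\sqrt T$. Next, put $y=T^{-1/20}$ and
\[
f_y(x)=\sum_{j=1}^{15}(-1)^{j-1}\binom{15}j\frac1{x-\mathrm ijy}.
\]
Then $1/x-f_y(x)$ is a finite difference of order $15$, so it is $O(y^{15})$ for real $|x|\ge1/(2C_0)$. Also $|f_y|\le C/y$ on the real line. By Theorem \ref{thm:free}, $\|Ef_y(X)-E_0f_y(X_\fr)\|\le CT^{-1}y^{-5}$. This gives the first estimate.

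For the second, we may take $A$ self-adjoint of norm one. Apply the first estimate to $X$ and to $X+yA$, now with $y=T^{-3/8}$. Then use $(X+yA)^{-1}=X^{-1}-yX^{-1}AX^{-1}+O(y^2)$, which holds in the free model and on the overwhelming event.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inv}]
Write $M=M_w$, $W=\sum g_aA_a$ and $\Lambda=\sum A_a\otimes\ell_a$. Then $\Lambda^*A\Lambda=\eta(A)$. The definition of $D_w$ says that $H_w=M^{-1}+\eta(M)+W$. Hence
\begin{equation}\label{factor}
(H_w)_\fr=(1+\Lambda^*M)\,M^{-1}\,(1+M\Lambda).
\end{equation}
We have $\|(M\Lambda)^k\|^2=\|\mathcal U^k(I)\|$, where $\mathcal U(A)=\eta(M^*AM)$. The map $\mathcal U$ exchanges the two diagonal blocks and is bounded on them in Frobenius norm. Its square acts on the second block as $\cK_w$. By \eqref{Knorm},
\[
\|\mathcal U^{k-1}(I)\|_F\le C(1-\delta)^{k/2}\sqrt T .
\]
One more application of $\mathcal U$, with \eqref{flat}, gives $\|\mathcal U^k(I)\|\le C(1-\delta)^{k/2}$. The same argument applies to $\Lambda^*M=(M_{\bar w}\Lambda)^*$. So the series
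\begin{equation}\label{series}
(H_w)_\fr^{-1}=\sum_{j,k\ge0}(-M\Lambda)^jM(-\Lambda^*M)^k
\end{equation}
converges and has norm at most $C$.

The matrix $W$ has $\sigma\le C$ and $v^2\le2K/T$. Lemma \ref{lem:gap}, applied to the self-adjoint dilation of $H_w$, gives the bound on $H_w^{-1}$.

For real $w$, take $G=f(H_w)$. The functions $f'$ and $f''$ have integrable Fourier transforms, so Duhamel's formula gives (i). Only the term $j=k=0$ of \eqref{series} has a nonzero vacuum expectation. The lemma and Gaussian concentration then give (ii).

For (iii), apply the lemma to the direct sum of the two matrices, with $A$ in an off-diagonal block. The operator $\Lambda'$ of the second matrix satisfies $\Lambda^*A\Lambda'=q\eta(A)$. By \eqref{series}, the vacuum expectation is
\[
\sum_kM_w(\Lambda^*M_w)^kA(M_{w'}\Lambda')^kM_{w'},
\]
which is the sum in \eqref{two}.
\end{proof}

Theorem \ref{thm:free} also shows that the event $\|Z\|\le C$ is overwhelming. Note that the decay of $\Gamma_{st}$ has not been used so far.

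Our first theorem concerns the estimator of Definition \ref{def:est}. Let
\[
\gamma=\theta^{-1}\cE(\Sigma^{-1}uu^\top\Sigma^{-1}).
\]
This is the $T\times T$ covariance matrix of the successive returns of the optimal portfolio, normalized to have trace one.

\begin{theo}\label{thm:upper}
Suppose that $n\le(1-\delta)\Te$, and put $V=2\ip\gamma{(1-\cK)^{-1}\gamma}$. Then $2/T\le V\le C/T$ and
\[
\frac{Q-1}{\sqrt V}\xrightarrow{\ \mathcal L\ }N(0,1).
\]
\end{theo}

\begin{remark}
If $\Gamma=\Xi\otimes\Sigma$, then $\gamma=\Xi/T$ and $\cK\gamma=\rho\gamma$. Hence $V=2/(\Te-n)$.
\end{remark}

To prove the theorem, we need to know that the Newton steps follow $D_w$. For admissible $w\ge0$, put
\[
F=G_{22}+I,\qquad\xi=G_{21}u,\qquad\cJ(N)=\Pi(G_{22}NG_{22}).
\]
By \eqref{one}, $|F|_\infty\prec T^{-1/2}$ and $|\xi|_\infty\prec T^{-1/2}$.

\begin{prop}\label{prop:newton}
Let $w=j/\sqrt T$ be admissible, with $0\le j\le T$. Simultaneously for all $N,N'\in\cB$,
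\begin{gather}
\ip{N'}{\cJ N}-\ip{N'}{(1-\cK_w)^{-1}N}\prec T^{5/8}|N|_\infty|N'|_\infty,\label{J1}\\
|N|_\infty\prec|\cJ N|_\infty.\label{J2}
\end{gather}
Moreover,
\begin{equation}\label{expand}
\hat\theta(w)=u^\top G_{11}u-\xi^\top(\cJ^{-1}\Pi F)\,\xi+O_\prec(T^{-2/3}).
\end{equation}
In particular, $\hat\theta(w)-u^\top R_wu\prec T^{-1/2}$.
\end{prop}

\begin{proof}
On $\cB$ we have $|N|_\infty\le\|N\|\le(2m+1)|N|_\infty$. By bilinearity, it is enough to prove \eqref{J1} when the entries of $N$ and $N'$ in the band are $\pm1$. There are at most $4^{T(m+1)}$ such pairs. For each pair, \eqref{two} with $q=1$ and $A=\diag(0,N)$ shows that the left side has mean $O_\prec(T^{5/8})$. Its Lipschitz constant in $g$ is at most $Cm^2$. A deviation of $T^{5/8}$ therefore has probability at most $2\exp(-cT^{5/4}/m^4)$, and a union bound gives \eqref{J1}.

Put $a=T^{-1/2}\|N\|_F$ and $b=|\cJ N|_\infty$. We have
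\[
\cJ N=N+\Pi(FNF-FN-NF),\qquad|FN|_\infty\prec T^{-1/2}|N|_\infty,\qquad|FNF|_\infty\prec a .
\]
Hence $|N|_\infty\prec a+b$. Since $(1-\cK_w)^{-1}\ge1$, the bound \eqref{J1} with $N'=N$ gives $a^2\prec ab+T^{-3/8}(a+b)^2$. Thus $a\prec b$, which proves \eqref{J2}.

Now let $D\in\cB$ satisfy $|D-D_w|_\infty\le T^{-1/3}$. By \eqref{class}, $\|D_w-\Pi D_w\|\le Ce^{-\alpha m}$, which is smaller than every power of $T$. In the norm $|\cdot|_\infty$, and uniformly in $D$, the resolvent expansion gives
\[
\Psi_w(D)=\Pi F+\cJ(D-\Pi D_w)+O_\prec(T^{-2/3}),\qquad\Psi_w'(D)=\cJ+O_\prec(T^{-1/3}).
\]
By \eqref{J2}, the Newton step from $D$ is defined and ends at
\begin{equation}\label{step}
\Pi D_w-\cJ^{-1}\Pi F+O_\prec(T^{-2/3})=D_w+O_\prec(T^{-1/2}).
\end{equation}
All grid points larger than $w$ are admissible too. We have $\|D_{\sqrt T}-I\|\le CT^{-1/2}$, and $D_w$ moves by at most $CT^{-1/2}$ between neighbouring grid points. By induction, each step starts within $T^{-1/3}$ of its target, so $\widehat D_w$ is given by \eqref{step}. Finally, the derivative of $u^\top[H(w,D)^{-1}]_{11}u$ at $D_w$ is $N\mapsto\xi^\top N\xi$. This proves \eqref{expand}.
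\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every $w\ge0$ is admissible, and we take $w=0$. The bounds on $V$ follow from $\gamma\ge0$, $\Tr\gamma=1$ and $\|\gamma\|\le C/T$. The rest of the proof has two parts.

First, we show that the middle term of \eqref{expand} is $o(T^{-1/2})$ in probability. Put $N_0=\Pi F$ and $N_1=\cJ^{-1}N_0-N_0$. Both have entries $O_\prec(T^{-1/2})$, and $\cJ N_1=N_0-\cJ N_0$. Pairing with $N_1$ and using \eqref{J1}, we get
\[
\ip{N_1}{(1-\cK)^{-1}N_1}=-\ip{N_1}{(1-\cK)^{-1}\cK N_0}+O_\prec(T^{-3/8}).
\]
The entry $(\cK N_0)_{st}$ equals $\ip AF$ for a deterministic $A$ with $|A_{s't'}|\le C\|\Gamma_{st}\|\|\Gamma_{s't'}\|/T$. Hence $\|A\|\le C\|\Gamma_{st}\|/T$, and by \eqref{one} this entry is $O_\prec(T^{-3/4}\|\Gamma_{st}\|)$. So $\|\cK N_0\|_F\prec T^{-1/4}$, and therefore $\|N_1\|_F\prec T^{-3/16}$. Since $\|\Pi(\xi\xi^\top)\|_F\prec T^{-1/2}$, we obtain $\xi^\top N_1\xi\prec T^{-11/16}$.

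It remains to treat
\[
S=\xi^\top N_0\xi=\sum_{|s-t|\le m}\xi_s\xi_tF_{st}.
\]
We have $|\nabla S|\le CT^{-1/2}(|N_0\xi|+\|\Pi(\xi\xi^\top)\|_F)\prec T^{-1}$, and $|\nabla S|$ is always polynomially bounded. By the Poincar\'e inequality, $\Var S\prec T^{-2}$. Each of $\xi_s,\xi_t,F_{st}$ has mean $O(T^{-3/4})$ and variance $O(T^{-1})$. Their joint third central moment is $O(T^{-2})$, by \eqref{stein} and polarization. Thus $E(\xi_s\xi_tF_{st})=O(T^{-7/4})$ and $ES\prec T^{-3/4}$. This completes the first part.

Second, we study $\varphi=u^\top G_{11}u$. Its mean is $\theta+O(T^{-3/4})$. By \eqref{stein}, it is enough to show that $\Var\varphi=\theta^2V+o(1/T)$. Put $p=G_{11}u$, and let primes refer to $g^q$. On an overwhelming event $d\varphi=-2\xi^\top(dZ)p$, so
\[
\nabla\varphi(g)\cdot\nabla\varphi(g^q)=4\,\xi^\top\cE(pp'^\top)\,\xi'.
\]
Let $\gamma_q=\theta(1-q^2\cK)^{-1}\gamma$. Apply \eqref{two} and concentration with $A=\diag(\Gamma_{st},0)$, and then with $A=\diag(0,N)$ for deterministic $N$. This gives
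\begin{align*}
p^\top\Gamma_{st}p'&=T(\gamma_q)_{st}+O_\prec(T^{-3/8}\|\Gamma_{st}\|),\\
\xi^\top N\xi'&=q\ip N{\gamma_q}+O_\prec(T^{-3/8}\|N\|).
\end{align*}
The first relation gives $\|\cE(pp'^\top)-\gamma_q\|\prec T^{-11/8}$, and so $\|\gamma_q\|\le C/T$ by \eqref{flat}. Using the second with $N=\gamma_q$, we find
\[
\Var\varphi=\int_0^14q\|\gamma_q\|_F^2\,dq+o(1/T).
\]
Since $\int_0^14q(1-q^2x)^{-2}dq=2/(1-x)$, the integral equals $\theta^2V$.
\end{proof}

Beyond the threshold, the risk can still be estimated at some polynomial rate.

\begin{coro}\label{cor:poly}
Under \eqref{class} alone, there are $c>0$ and an estimator, depending on $K$, such that $Q-1\prec T^{-c}$.
\end{coro}

\begin{proof}
Put $z=1/(w+K)$. Then $u^\top R_wu=z\,u^\top(I-z(K-\Sigma))^{-1}u$ is holomorphic and bounded on a disc of fixed radius $z_*>1/K$. It vanishes at $z=0$ and equals $\theta$ at $z=1/K$. Take $\beta$ small and $k=\lfloor c_1\log T\rfloor$. All large $w$ are admissible. So, after rounding to the grid, Proposition \ref{prop:newton} estimates the values at $z=j\beta/k$, $1\le j\le k$, with error $O_\prec(T^{-1/2})$. Lagrange extrapolation from these points and $0$ to $1/K$ has error
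\[
O_\prec\Big((2e/(K\beta))^kT^{-1/2}+(K(z_*-\beta))^{-k}\Big).
\]
For small $c_1$, both terms are at most a negative power of $T$.
\end{proof}

The next theorem shows that a power of $T$ must be lost. The estimator in it may depend on $\Gamma$, and $Q$ is computed with the value of $\theta$ in the model $\Gamma'$.

\begin{theo}\label{thm:lower}
Suppose that $n\ge(1+\delta)\Te$, and let $0<\varepsilon<1/(2K)$. There is $c_*>0$ such that, for large $T$ and for every estimator,
\[
\sup_{\|\Gamma'-\Gamma\|_\alpha\le\varepsilon}\mathbb P_{\Gamma'}\big(|Q-1|\ge T^{-1/2+c_*}\big)\ge\frac13 .
\]
If the observations are independent under $\Gamma$, the supremum may be restricted to models with independent observations. If $\Gamma_{st}=\Gamma(s-t)$ comes from a stationary sequence with $\sum_he^{\alpha|h|}\|\Gamma(h)\|\le K$, it may be restricted to stationary models.
\end{theo}

For the proof we construct a prior. Replace $y_t$ by $\Sigma^{-1/2}y_t$, and $u$ by the unit vector along $\Sigma^{-1/2}u$. This preserves $\rho$, multiplies $\theta$ by a known constant, and changes $\|\cdot\|_\alpha$ by a bounded factor. So we may assume $\Sigma=I$. For now we require only $\rho\ge\delta$, which implies $r:=n/T\ge c$.

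Let $L=\cE(I)$, so that $\|L\|_\alpha\le C$. With $x=1/(1+w)$, define
\begin{equation}\label{Px}
P_x=x^{-1}[H_w^{-1}]_{11}=\big((1-x)I+xZ^\top(I-xL)^{-1}Z\big)^{-1}.
\end{equation}
The last expression is used for small $x$, and $P_0=I$. Fix a small $\beta>0$, let $1\le k=O(\log T)$, and put $x_j=j\beta/k$ for $0\le j\le k$. Give $Y$ and $\Phi=(\phi_0,\dots,\phi_k)\in\mathbb R^{n\times(k+1)}$ the joint law proportional to
\begin{equation}\label{joint}
\mathbb P_\Gamma(dY)\prod_{j=0}^k\exp\Big(-\frac n2\,\phi_j^\top P_{x_j}^{-1}\phi_j\Big)d\phi_j .
\end{equation}
This measure is finite because $0<P_{x_j}\le2I$. In bounds of the form $C\beta$, the constant will not depend on $\beta$. Finally, put
\[
h(x)=1+\frac xn\ip L{(1-x\cK)^{-1}L}=\sum_{l\ge0}h_lx^l,\qquad h_l=\tr\big((\cE^*\cE)^l(I)\big).
\]

\begin{prop}\label{prop:prior}
The law \eqref{joint} has the following properties.

(i) Given $Y$, the $\phi_j$ are independent with laws $N(0,P_{x_j}/n)$. Given $\Phi$, the matrix $Y$ is centered Gaussian with covariance
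\[
\Gamma_\Phi=\Big(I+\Gamma\sum_jB_j\otimes\phi_j\phi_j^\top\Big)^{-1}\Gamma,\qquad B_j=rx_j(I-x_jL)^{-1}.
\]
If $\|\Phi\|\le2$, then $\|\Gamma_\Phi-\Gamma\|_\alpha\le C\beta$.

(ii) Events that are overwhelming under $\mathbb P_\Gamma$ remain overwhelming.

(iii) We have $\|\Phi^\top\Phi-I\|\prec T^{-1/2}$. Let $\mu$ be a probability vector, $z=\sum_j\sqrt{\mu_j}\,\phi_j$ and $b=u+\beta z$. If $\Sigma_\Phi$ is the average diagonal block of $\Gamma_\Phi$, then
\begin{equation}\label{target}
\frac{b^\top\Sigma_\Phi^{-1}b}{|b|^2}=\frac{1+\beta^2\sum_j\mu_jh(x_j)}{1+\beta^2}+O_\prec(T^{-1/2}).
\end{equation}
\end{prop}

\begin{proof}
(i) The exponent in \eqref{joint} is quadratic in $\Phi$ for fixed $Y$, and quadratic in $Y$ for fixed $\Phi$. This gives both conditional laws. If $\|\Phi\|\le2$, then
\[
\sum_jB_j\otimes\phi_j\phi_j^\top=r\sum_{l\ge0}L^l\otimes\sum_jx_j^{l+1}\phi_j\phi_j^\top
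\]
has $\|\cdot\|_\alpha$-norm at most $C\beta$. A Neumann series gives the bound on $\Gamma_\Phi-\Gamma$.

(ii) The law of $Y$ has density $e^\psi/Ee^\psi$ with respect to $\mathbb P_\Gamma$, where $\psi=\frac12\sum_j\log\det P_{x_j}$. The gradient in $Z$ of the $j$-th term is $-r^{-1}B_jZP_{x_j}$. Its operator norm is bounded, since $\|(B_j/r)^{1/2}ZP_{x_j}^{1/2}\|\le1$. So $\psi$ is $Ck$-Lipschitz in $g$, and the density has second moment at most $e^{Ck^2}\le e^{C\log^2T}$. The Cauchy--Schwarz inequality gives (ii).

(iii) By \eqref{one} and (ii), $\tr(XP_{x_j})=\tr X+O_\prec(T^{-3/4}\|X\|)$ for deterministic $X$. Given $Y$, concentration of Gaussian quadratic and linear forms then yields
\begin{equation}\label{iso}
\phi_i^\top X\phi_j=\delta_{ij}\tr X+O_\prec(T^{-1/2}\|X\|),\qquad u^\top X\phi_j\prec T^{-1/2}\|X\| .
\end{equation}
In the rest of the proof, $\approx$ means equality up to $O_\prec(T^{-1/2})$ in norm. Powers of $k$ are absorbed in this notation. By \eqref{iso}, $\Phi^\top\Phi\approx I$ and $|b|^2\approx1+\beta^2$.

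Let $U=(I_T\otimes\phi_0,\dots,I_T\otimes\phi_k)$ and $\mathbf B=\diag(B_j)$. The Woodbury formula gives
\begin{equation}\label{wood}
\Gamma_\Phi=\Gamma-\Gamma U(I+\mathbf BU^\top\Gamma U)^{-1}\mathbf BU^\top\Gamma .
\end{equation}
By \eqref{iso} and $\sum_t\|\Gamma_{st}\|\le C$, the block $(i,j)$ of $U^\top\Gamma U$ is $\approx\delta_{ij}L/r$. Also $(I+B_jL/r)^{-1}B_j=rx_jI$. Averaging the diagonal blocks of \eqref{wood}, we get
\[
\Sigma_\Phi\approx I-\sum_jx_jV_jV_j^\top,
\]
where $V_j$ is the $n\times T^2$ matrix with columns $\sqrt n\,T^{-1}\Gamma_{st}\phi_j$. Since $\sum_{s,t}\|\Gamma_{st}\|^2\le CT$, the relations \eqref{iso} give, in Frobenius norm,
\[
V_i^\top V_j\approx\delta_{ij}\cK,\qquad V_i^\top\phi_j\approx\delta_{ij}L/\sqrt n,\qquad V_j^\top u\approx0 .
\]
A second application of the Woodbury formula gives
\[
b^\top\Sigma_\Phi^{-1}b\approx|b|^2+\beta^2\sum_j\mu_j\frac{x_j}n\ip L{(1-x_j\cK)^{-1}L},
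\]
which is \eqref{target}.
\end{proof}

The threshold comes from comparing two radii. The function $P_x$, which governs what is observed, is holomorphic up to radius about $\rho^{-1/2}$. The function $h$, which governs the risk, has a pole at $\rho^{-1}$. This pole lies inside that disc exactly when $\rho>1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $R=\rho^{-3/4}$. For $0<|x|\le R$, the point $w=1/x-1$ is admissible, with a smaller $\delta$. Near $x=0$, use the last expression in \eqref{Px} and $\|Z\|\le C$. On the remaining annulus $H_w$ is Lipschitz in $x$, so we can use Proposition \ref{prop:inv} on a finite net. Thus, on an overwhelming event, $P_x$ is holomorphic and bounded by $C$ on $|x|\le R$.

Take $\beta$ small enough that $R-\beta\ge\rho^{-7/8}$ and $\beta\rho\le1/2$. Let $\nu_j=(-1)^{k-j}2^{1-k}\binom kj$. Its positive and negative parts $\mu^+,\mu^-$ are probability vectors. In terms of divided differences,
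\[
\sum_j\nu_jf(x_j)=d_k\,f[x_0,\dots,x_k],\qquad d_k=2^{1-k}k!\,(\beta/k)^k .
\]
Choose the least $k$ such that $d_k\rho^{7k/8}\le T^{-1/2}/\log T$. Since $\beta/6\le d_{k+1}/d_k\le\beta/4$, this $k$ is of order $\log T$, and for some $c_*>0$,
\begin{equation}\label{gain}
d_k\rho^k\ge c\,\rho^{k/8}T^{-1/2}/\log T\ge T^{-1/2+2c_*}.
\end{equation}

Let $z_\pm=\sum_j(\mu_j^\pm)^{1/2}\phi_j$. Given $Y$, this vector has law $N(0,F_\pm/n)$, where $F_\pm=\sum_j\mu_j^\pm P_{x_j}$. On an overwhelming event $F_\pm\ge cI$, and Cauchy's formula gives
\[
\|F_+-F_-\|_F\le C\sqrt n\,d_k(R-\beta)^{-k}\le C/\log T .
\]
Hence the total variation distance between $(Y,z_+)$ and $(Y,z_-)$ tends to zero.

For $|z|\le2$, let $O_z$ be the plane rotation that takes $u$ to the direction of $u+\beta z$. Otherwise let $O_z=I$. Then $\|O_z-I\|\le C\beta$. The distance in total variation between the data sets $YO_{z_+}$ and $YO_{z_-}$ also tends to zero. Given $\Phi$, they are Gaussian, and their models $\Gamma'_\pm$ have blocks $O_{z_\pm}^\top(\Gamma_\Phi)_{st}O_{z_\pm}$. On an overwhelming event, $\|\Gamma'_\pm-\Gamma\|_\alpha\le C\beta\le\varepsilon$, and $\theta(\Gamma'_\pm)$ is given by \eqref{target} with $\mu=\mu^\pm$.

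The two deterministic values in \eqref{target} differ by $\beta^2(1+\beta^2)^{-1}d_k\,h[x_0,\dots,x_k]$. Since all $h_l$ and $x_j$ are nonnegative, $h[x_0,\dots,x_k]\ge h_k$. The map $(\cE^*\cE)^{k+1}$ has the eigenvalue $\rho^{k+1}$. Being completely positive, it attains its operator norm at $I$. So by \eqref{flat},
\[
\rho^{k+1}\le\|(\cE^*\cE)^{k+1}(I)\|\le Ch_k .
\]
By \eqref{gain}, the two values differ by at least $cT^{-1/2+2c_*}$. An estimator violating the theorem would therefore tell the two data sets apart with each error probability at most $1/3+o(1)$. This is impossible.

If $\Gamma$ is block diagonal, then $L$ is diagonal and $\Gamma'_\pm$ is block diagonal. This proves the assertion on independent observations.

Finally, suppose that the model is stationary, with spectral density $f$. After adding a small multiple of $I$ to $f$ and decreasing $\delta$, we may assume $f\ge cI$. Put $T'=T+m$, and consider the block circulant model $\sum_l\Gamma(s-t+lT')$ on $T'$ dates. Its value of $\rho$ differs from the original one by $o(1)$. The argument above applies to it, because apart from the bound in $\|\cdot\|_\alpha$ we used the decay only through $\sum_t\|\Gamma_{st}\|\le C$.

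For this model, normalized so that $\Sigma=I$, the matrix $\Gamma_\Phi$ is the periodization of the stationary covariance with spectral density
\[
\Big(f^{-1}+\sum_j\frac{nx_j}{T'-x_j\Tr f}\,\phi_j\phi_j^\top\Big)^{-1}.
\]
The Neumann series of Proposition \ref{prop:prior}(i) shows that this covariance is within $C\beta$ of $\Gamma(\cdot)$ in the norm $\sum_he^{\alpha|h|}\|\cdot\|$. On the first $T$ dates it differs from its periodization by $O(e^{-\alpha m})$, and both are bounded below. Replacing one by the other therefore changes the law of the data, and the value of $\theta$, by less than every power of $T$.
\end{proof}

Below the threshold, the same prior gives the exact constant at separable models.

\begin{theo}\label{thm:eff}
Let $\Gamma=\Xi\otimes\Sigma$ with $\delta\le n/\Te\le1-\delta$, and let $0<\varepsilon<1/(2K)$. Every sequence of estimators satisfies
\[
\liminf_{T\to\infty}\ (\Te-n)\sup_{\|\Gamma'-\Gamma\|_\alpha\le\varepsilon}E_{\Gamma'}(Q-1)^2\ge2 .
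\]
\end{theo}

\begin{proof}
Assume $\Sigma=I$, so that $h(x)=1/(1-\rho x)$. Use \eqref{joint} with $k$ fixed. Define $\nu$ by $\sum\nu_j=0$ and $\sum\nu_jx_j^l=1$ for $1\le l\le k$, and put
\[
a_1=\sum_j\nu_jh(x_j),\qquad a_2=\sum_{i,j}\nu_i\nu_jh(x_ix_j).
\]
As $\beta\to0$, interpolation at the $x_j$ tends to Taylor expansion at $0$. So $a_1$ and $a_2$ both tend to $\rho+\dots+\rho^k$, uniformly in $\rho$.

For $|\zeta|\le A$ and large $T$, let $\mu_j=(k+1)^{-1}+\zeta T^{-1/2}\nu_j$ and $z=\sum\sqrt{\mu_j}\,\phi_j$. Take as data $YO$, where $O$ is an orthogonal matrix, depending only on $z$, with $Ou=z/|z|$. Since $\Gamma$ is invariant under rotations, the resulting model $\Gamma'$ is within $C\beta$ of $\Gamma$ on the overwhelming event $\|\Phi^\top\Phi-I\|\le1/2$.

On this event, \eqref{wood} expresses $\theta(\Gamma')=z^\top\Sigma_\Phi^{-1}z/|z|^2$ as a $C_k\beta$-Lipschitz function of $\Phi^\top\Phi$. Its value at $I$ is $\vartheta(\zeta)=\sum\mu_jh(x_j)$. By Proposition \ref{prop:prior}(i) and $\tr P_{x_j}=1+O_\prec(T^{-3/4})$, we have $E\|\Phi^\top\Phi-I\|^2\le C_k/T$ for large $T$. Thus, on this event, $\theta(\Gamma')-\vartheta(\zeta)$ has $L^2$-norm at most $C_k\beta T^{-1/2}$, and $|\theta(\Gamma')-1|\le C\beta$. We may truncate the estimator to $[0,2]$, so the complementary event is negligible.

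Given $Y$, the vector $z$ has law $N(0,F_\zeta/n)$, where $F_\zeta=\sum\mu_jP_{x_j}$. On an overwhelming event, $\|F_\zeta^{-1}\|\le1+C\beta$ and, by \eqref{two}, $\tr(P_{x_i}P_{x_j})=h(x_ix_j)+o(1)$. The Fisher information of $(Y,z)$ about $\zeta$ is therefore
\[
\frac1{2T}E\Tr\Big[\Big(F_\zeta^{-1}\sum_j\nu_jP_{x_j}\Big)^2\Big]\le(1+C\beta)\frac{ra_2}2+o(1).
\]
The exceptional event contributes $o(1)$, since the trace is always at most $n\max_j(\nu_j/\mu_j)^2$.

Give $\zeta$ the density $A^{-1}\cos^2(\pi\zeta/2A)$, whose information is $\pi^2/A^2$. Since $\vartheta'=a_1T^{-1/2}$, the van Trees inequality \cite{GL} gives, for every estimator $\tilde\theta$,
\[
T\,E(\tilde\theta-\vartheta(\zeta))^2\ge\frac{a_1^2}{(1+C\beta)ra_2/2+\pi^2/A^2+o(1)} .
\]
Let $T\to\infty$, $A\to\infty$, $\beta\to0$ and $k\to\infty$, in this order. The bound becomes $2\rho/(r(1-\rho))=2T/(\Te-n)$.
\end{proof}

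\section{Applications}\label{sec:app}

\subsection{Independent and identically distributed returns}
Here $\Te=T$ and $D_0=(1-n/T)I$, so the ideal weights reduce to the scaling factor of \cite{PK}. Theorem \ref{thm:upper} gives $V=2/(T-n)$, which is also the asymptotic variance of the scaled maximum likelihood estimator. In this case, allowing for unknown dependence costs nothing to first order.

\subsection{Autocorrelated returns}
Suppose that, after an invertible linear change of assets, the returns are independent stationary AR(1) series with coefficients $|a_i|\le a_*<1$. The definition of $\rho$ gives
\[
\frac T{\Te}=\lambda_{\max}\Big(\frac1n\cdot\frac{1+a_ia_j}{1-a_ia_j}\Big)_{i,j}+o(1).
\]
The model is separable only when the $a_i$ are all equal.

If all $a_i=1/2$, then $\Te\sim0.6\,T$. Take $n=0.8\,T$. When the time structure is known exactly, one can remove the autocorrelation and scale, with an error of order $T^{-1/2}$. By Theorem \ref{thm:lower}, no method keeps this rate over the stationary models in a fixed neighbourhood, however small.

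\subsection{When only bounds on the covariance are known}

\begin{coro}
Let $0<a<b$, let $K\ge\max(b,1/a)$, and suppose that $n/T\to r$. Consider all models satisfying \eqref{class} and $aI\le\Gamma\le bI$. The risk can be estimated uniformly at the rate $T^{-1/2}$ if
\[
r<\frac{4ab}{(a+b)^2}.
\]
It cannot if the inequality is reversed, even when the observations are known to be independent.
\end{coro}

\begin{proof}
Put $S=I_T\otimes\Sigma^{-1}$. Since $\Gamma^2\le(a+b)\Gamma-abI$,
\[
T^2\rho\le\Tr(\Gamma S\Gamma S)\le\Tr(\Gamma^2S^2)\le T\Tr\big((a+b)\Sigma^{-1}-ab\Sigma^{-2}\big)\le nT\frac{(a+b)^2}{4ab}.
\]
Theorem \ref{thm:upper} holds along every sequence of models, so the first assertion follows. Equality holds in the limit for independent returns with covariance $bI$ on a fraction $a/(a+b)$ of the dates and $aI$ on the others. Move these two levels slightly inside $(a,b)$ and apply Theorem \ref{thm:lower}.
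\end{proof}

\subsection{Exponentially Weighted Moving Average (EWMA)}
When covariances change, the matrix that an EWMA aims at is $\sum_tb_t\Gamma_{tt}/\sum_tb_t$, with $b_t=\lambda^{T-t}$. Suppose that $T(1-\lambda)\to c>0$, as in \cite{CMS}. Multiplying $y_t$ by $(Tb_t/\sum_sb_s)^{1/2}$ reduces this to our problem. At a model with independent, identically distributed returns,
\[
\Te=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\lambda^T}{1+\lambda^T}\sim\frac{2T}c\tanh\frac c2 .
\]
So once small unknown changes of the covariance are allowed, this is the threshold on the number of assets for estimating the EWMA risk at the rate $T^{-1/2}$. Below it, for $n$ of order $T$, the best relative variance is $2/(\Te-n)$.

\begin{remark}
We have not used the closed form $\Tr(B)\Tr(B^{-1})/(T(T-n-1))$ given in \cite{CMS} for the bias factor, and it does not hold for general $B$. For example, let half of the weights equal $1$ and half equal $4$, and let $n/T\to0$. Then the weighted covariance estimator is consistent in norm, so $Q\to1$, while the closed form tends to $25/16$.
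\end{remark}

\section{Conclusion}
For Gaussian returns with short memory, the ratio $n/\Te$ decides whether the risk of the optimal portfolio can be estimated at the parametric rate. Below the threshold this is done by a compound Wishart matrix whose weights are chosen from the data. Above it, a polynomial rate remains possible, but its exponent is smaller than $1/2$.

We have not determined that exponent, the behaviour when $n/\Te\to1$, or whether $V$ is optimal at models that are not separable. Estimating $V$ from the data and removing the Gaussian assumption are also left open.

\end{document}
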